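# Plug-In Tree Search on Threshold Rules: A Square-Root Law for Training-Free Diffusion Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search guidance is designed for non-differentiable objectives, but its guarantees in continuous space assume smooth ones. We study search that proposes unguided next states and scores each by plugging its predicted clean sample into a threshold rule. Suppose the rule compares a linear statistic with $J$ thresholds. The search keeps $A$ paths and draws $K\ge2$ candidates per path at each of $T\ge J$ steps. For standard Gaussian data and a uniform schedule, the largest shift of the statistic attainable with probability $1/4$, over all threshold placements and all selection rules, is

$$\Theta\Big(\sqrt{J\log 2A}+J\sqrt{(\log K)/T}\Big).$$

The upper bound also holds for strongly log-concave data with exact reverse transitions. For Gaussian data and a single path, we find the optimal success probability exactly as $T\to\infty$ with $\log K=o(T)$. Each threshold improves it by a factor of at most two. Finally, for a Gaussian half-space of small probability $p$, averaging the rule over perturbed destinations lowers the number of model calls from $p^{-\Omega(1)}$ to $O(\log(1/p))$.

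## 1 Introduction

Derivative-free guidance steers a diffusion model by drawing several next states and keeping the promising ones (Huang et al., 2024; Li et al., 2024). The TreeG framework of Guo et al. (2025) organizes these methods as a tree search with active set size $A$ and branch-out size $K$. Its experiments show steady gains as either parameter grows. A main motivation is rule-based objectives, such as the number of piano-roll entries above a threshold.

The available theory does not cover such rules. The continuous-space guarantee of Guo et al. concerns one step, Gaussian data and a linear objective. Cao et al. (2026) compute the gain per step for smooth objectives. For a linear objective, these gains add up to order $\sqrt{T\log K}$ over $T$ steps. We ask how much of this scaling survives when the objective is piecewise constant.

**The number of thresholds limits the gain.** Siblings differ by about $T^{-1/2}$, so they receive the same score unless their parent is near a threshold. Each threshold can stop a path from slipping back, but the next must be found by diffusion. We show that the attainable shift has order

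$$\Lambda=\sqrt{J\log 2A}+J\sqrt{\frac{\log K}{T}}.\tag{1}$$

At $J=T$ this is the rate $\sqrt{T\log 2AK}$ of a linear objective. For fixed $J$ it stays bounded as $T$ grows, even if $K$ is exponential in $T$.

**Better selection cannot beat this order.** A selection rule may keep many paths, copy them freely, and use the score of one path to infer the positions of its relatives. Our bound allows all of this, with unlimited memory and computation.

**Contributions.** For current-state search with plug-in values and a uniform schedule, we prove the following.

- Every selection rule is limited to a shift of $O(\Lambda)$, for any sampler whose statistic has diffusive increments (Theorem 1). For Gaussian data this is attained for all $A\ge1$, $K\ge2$ and $J\le T$ (Theorem 2).
- For Gaussian data, $A=1$ and $\log K=o(T)$, we find the optimal limiting probability of reaching the top level. It is at most $2^J$ times the unguided probability (Theorem 3). For a note-counting rule, the output can therefore be almost disjoint from the target posterior (Corollary 1).
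- For a Gaussian half-space, changing the value function removes the obstruction and saves exponentially many model calls (Theorem 4).

## 2 Related Work

**Guidance Theory.** Cao et al. (2026) assume a twice differentiable score and treat discontinuous verifiers through a smoothed version. Dandapanthula and Boffi (2026) show that plug-in *gradient* guidance has no effect on a step reward, because the gradient vanishes almost everywhere. Search is the usual response to that failure. To our knowledge, its own limit on such rewards has not been determined.

**Lower Bounds for Inference-Time Scaling.** Zhu and Lu (2026) prove exponential lower bounds for worst-case approximate reward models. Golowich et al. (2026) show that myopic particle methods can need $\Omega(\log T/\log\log T)$ particles under a mildly inaccurate value function. These works construct hard value functions. We fix the value function used in practice and obtain a bound that is tight in all four parameters.

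**Branching with Selection.** Speeds of selected branching random walks have been studied with exact positions (Bérard and Gouéré, 2010) and with noisy selection (Desmarais et al., 2025). Here positions are seen only through a fixed quantizer.

**Borrowed Ideas.** Our single-path limit is the perfect Brownian ratchet of Peskin et al. (1993), whose known speed suggests the order $\sqrt J$. Our construction for large $A$ is a form of multilevel splitting (Glasserman et al., 1999). The upper bound uses Kolmogorov's dyadic chaining. Theorem 4 uses dithering (Schuchman, 1964), implemented with the Gaussian destination perturbations of Song et al. (2023) and Guo et al. (2025).

## 3 Preliminaries

**Notations.** The letters $C,c$ denote positive absolute constants that may change between lines. We write $\bar\Phi(z)=\mathbb P(\mathcal N(0,1)\ge z)$ and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. Step $k\in\{0,\dots,T\}$ corresponds to time $t=k/T$, with noise at $t=0$ and data at $t=1$.

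### 3.1 Diffusion Models

Let the data $\boldsymbol x_1\in\mathbb R^D$ have mean $\boldsymbol\mu$, and let $\boldsymbol x_t=\sqrt{\bar\alpha_t}\,\boldsymbol x_1+\sqrt{1-\bar\alpha_t}\,\boldsymbol\epsilon$. We use the uniform schedule $\bar\alpha_t=t$. The predicted clean sample is $\boldsymbol x_{1|t}=\mathbb E[\boldsymbol x_1\mid\boldsymbol x_t]$. For a unit vector $\boldsymbol g$, the *position* of a state at step $k$ is

$$X_k=\langle\boldsymbol g,\boldsymbol x_{1|t}-\boldsymbol\mu\rangle.$$

In the **Gaussian model** the data are $\mathcal N(\boldsymbol0,\boldsymbol I)$. The DDPM step is then $\boldsymbol x_{t+1/T}=\sqrt{\alpha_t}\,\boldsymbol x_t+\sqrt{1-\alpha_t}\,\boldsymbol\epsilon$, where $\alpha_t=\bar\alpha_t/\bar\alpha_{t+1/T}$. Hence $\boldsymbol x_{1|t}=\sqrt{\bar\alpha_t}\,\boldsymbol x_t$ is a random walk with $\mathcal N(\boldsymbol0,\boldsymbol I/T)$ increments.

Our upper bound applies to any Markov sampler and any real statistic with the following property.

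**Assumption 1 (Diffusive increments).** We have $X_0=0$. From every state at step $k$, for all $n\le T-k$ and $u\ge0$, the unguided sampler satisfies

$$\mathbb P\big(|X_{k+n}-X_k|>u\sqrt{n/T}\big)\le2e^{-u^2/2}.$$

In the **log-concave model** the data have density $e^{-V}$ with $V(\boldsymbol x)-\|\boldsymbol x\|^2/2$ convex, and the sampler uses exact reverse transitions. Both models satisfy Assumption 1 (Lemma 3). For a schedule with $\bar\alpha_0=0$, $\bar\alpha_1=1$ and Lipschitz constant $b$, the assumption holds for $X/\sqrt b$.

### 3.2 Objective

Fix thresholds $a_1<\dots<a_J$. The *level* of a position $x$ is $\ell(x)=\#\{j:a_j\le x\}$. A *threshold rule* is an objective $f(\boldsymbol x)$ that depends only on the level of $\langle\boldsymbol g,\boldsymbol x-\boldsymbol\mu\rangle$. It need not be monotone. The *plug-in value* of a state is $\exp f(\boldsymbol x_{1|t})$.

## 4 Level-Based Tree Search

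The plug-in value reveals at most the level of a candidate. We therefore study the following class.

> **Algorithm 1: Level-based search**
>
> 1. Fill $A$ active slots with initial states.
> 2. For $k=1,\dots,T$:
>    - **Propose.** For each slot, draw $K$ children independently from the unguided transition.
>    - **Evaluate.** Report the level of every child to the selection rule.
>    - **Select.** The rule fills the $A$ slots with children, with repetition allowed.
> 3. Output an active state chosen by the rule, and call its position $X_{\rm out}$.
>
> The rule is any function of all reports so far, its own earlier choices, and an independent random seed.

On threshold rules, this class contains TreeG-SC with either ranking or resampling. It also contains the methods of Huang et al. (2024), Li et al. (2024) and Singhal et al. (2025), when they use unguided proposals and plug-in values. Uneven or adaptive branching is covered by taking $K$ to be the largest allowed number of children.

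**Other coordinates.** In the Gaussian model, $f$ may also depend *arbitrarily* on the component orthogonal to $\boldsymbol g$. The noise in those directions is independent of the noise along $\boldsymbol g$, so it can be put into the seed. Taking $\boldsymbol g$ to be a coordinate vector covers all functions of a binarized sample and all axis-aligned tree ensembles. In that case $J$ counts only the thresholds on that coordinate.

## 5 Limits of the Design Space

### 5.1 The Scaling Law

The first theorem bounds every state that the search ever keeps (proof in App. B.1).

**Theorem 1.** *Suppose Assumption 1 holds and $1\le J\le T$. For any thresholds, any level-based search and any $\delta\in(0,1)$, with probability at least $1-\delta$ every active state at every step satisfies*

$$|X|\le C\left(\sqrt{J\log\frac{2A}{\delta}}+J\sqrt{\frac{\log K}{T}}\right).$$

The proof compares the search with runs in which the descendants of one slot all report the same level. In such a run, selection is independent of their motion. The two runs agree until one of these descendants crosses a threshold. Making this comparison at every dyadic time scale bounds how fast a path can cross the gap between two thresholds.

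The order cannot be improved (proof in App. B.2).

**Theorem 2.** *Consider the Gaussian model with $A\ge1$, $K\ge2$ and $1\le J\le T$. There are at most $J$ equally spaced thresholds, the largest being $z\ge c\Lambda$, and a level-based search with $\mathbb P(X_{\rm out}\ge z)\ge1/4$.*

Theorem 1 with $\delta=1/5$ and Theorem 2 together give the law (1). Equivalently, the rarest half-space $\{X\ge z\}$ that can be reached with probability $1/4$ has unguided probability $p$ satisfying

$$\log(1/p)=\Theta\Big(J\log2A+\frac{J^2}{T}\log K\Big).$$

### 5.2 The Exact Limit for a Single Path

Fix $0=a_0<a_1<\dots<a_J=z$, where $a_0$ is not a threshold, and put $h_j=a_j-a_{j-1}$. Take independent standard Brownian motions $B^1,\dots,B^J$. Let $\theta_1$ be the first time $B^1$ hits $h_1$. For $j\ge2$, let $\theta_j$ be the first time $|B^j|$ hits $h_j$. Define

$$R(h)=\mathbb P(\theta_1+\dots+\theta_J\le1).$$

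This is the optimal success probability in the limit of small steps (proof in App. B.3).

**Theorem 3.** *Let $A=1$ and $T\to\infty$, with the thresholds fixed and $\log K=o(T)$. Let $p$ be the unguided probability that $X_T\ge z$.*

***(a, Every rule)*** *In the Gaussian model, uniformly over selection rules,*

$$\mathbb P(X_{\rm out}\ge z)\le R(h)+o(1).$$

*Moreover $R(h)\le2^Jp$, with equality when $J=1$.*

***(b, Ranking)*** *In the Gaussian model, if $K\ge2\log_2T$, keeping the first child of highest level gives $\mathbb P(X_{\rm out}\ge z)\to R(h)$.*

***(c, Log-concave)*** *In the log-concave model with $J=1$, every rule has $\mathbb P(X_{\rm out}\ge z)\le ep+o(1)$.*

For a Gaussian half-space with $p<1/3$, we have $1-(1-p)^3>2p$. In this limit, three independent unguided samples therefore beat every single-path level-based search.

The theorem also gives the constant in the square-root law. Take equal gaps and $z=\lambda\sqrt J$, and let $J\to\infty$ after $T\to\infty$. The exit time of $[-1,1]$ has mean one, so $\sum_j\theta_j\to\lambda^2$ in probability. Thus $R(h)\to1$ if $\lambda<1$, and $R(h)\to0$ if $\lambda>1$.

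**Corollary 1 (Note counting).** *Consider the Gaussian model with $A=1$, $\log K=o(T)$ and fixed $z>0$, and put $p=\bar\Phi(z)$. Let $f$ be any function of the bits $\mathbf 1\{x^{(d)}\ge z\}$, $d\le D$. Under plug-in search, each output bit is one with probability at most $2p+o(1)$, uniformly in $D$ and $f$. For $f=\beta\sum_d\mathbf 1\{x^{(d)}\ge z\}$, the total variation distance from the output law to the posterior proportional to $p_{\rm data}\,e^f$ is at least*

$$\frac{e^\beta p}{1-p+e^\beta p}-2p-o(1).$$

*Proof.* Apply Theorem 3(a) with $J=1$ to one coordinate, putting the others into the seed. The displayed fraction is the posterior probability that the bit is one. ∎

This distance is close to one when $p$ is small and $\beta$ is large. So the one-step guarantee for TreeG-SC with linear objectives has no end-to-end analogue for threshold rules in this regime.

### 5.3 Smoothing over Destination States

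The obstruction comes from the value function. Let $f(\boldsymbol x)=\mathbf 1\{\langle\boldsymbol g,\boldsymbol x\rangle\ge z\}$ in the Gaussian model. By Theorem 1, plug-in search needs $2AK\ge e^{cz^2}$ to succeed with probability $1/4$, for every $T$.

Now keep the same proposals and score a child by

$$\widetilde V=\sum_{i=1}^Nf(\boldsymbol x_{1|t}+z\boldsymbol\zeta_i),\qquad\boldsymbol\zeta_i\sim\mathcal N(\boldsymbol0,\boldsymbol I).$$

The perturbations are drawn afresh at each step and shared by siblings. They turn one fixed threshold into $N$ random ones. The method uses $z$ but needs no knowledge of $\boldsymbol g$ (proof in App. B.4).

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. In the Gaussian model, let $z\ge1$, $A=1$, $K=2$ and $T,N\ge C_0z^2$. Ranking by $\widetilde V$, with ties going to the first child, gives $\mathbb P(X_{\rm out}\ge z)\ge1-3e^{-z^2/2}$.*

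With $p=\bar\Phi(z)$, this takes $O(\log(1/p))$ model calls and $O(\log^2(1/p))$ objective calls.

### 5.4 Configuration Analysis

**Active Set Size versus Branch-Out Size.** Raising $K$ above two changes the order of (1) only when $\log K$ is much larger than $(T/J)\log2A$. For a coarse rule and a fine time grid, extra computation should go to $A$.

**Number of Steps.** For $T\ge J$, the quantity (1) is nonincreasing in $T$. Refining the time grid, which helps for linear objectives, does not improve the attainable order here.

## 6 Conclusion

We determined the scaling law of current-state search with plug-in values on threshold rules in the Gaussian model. The upper bound covers every selection rule and every sampler with diffusive increments. With small steps, the attainable shift grows only as the square root of the number of thresholds. For a Gaussian half-space, smoothing the value over destinations gives an exponential saving that no selection rule can provide.

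## A Limitations

The impossibility results concern unguided proposals, plug-in values and forward search. They do not cover backtracking, destination proposals or Monte Carlo value functions.

Tightness is proved in the Gaussian model and over all selection rules. For large $A$, the matching rule selects once per block of steps. We do not claim that top-$A$ ranking at every step attains the same order.

Corollary 1 uses independence of the coordinates. With correlated data, thresholds on other coordinates can carry information about the one being guided. The corollary therefore does not predict the performance of trained music models.

## B Omitted Proofs in Section 5

### B.1 Proof of Theorem 1

In this proof and in Lemmas 1 and 2, multiply all positions and thresholds by $\sqrt T$. An unguided $n$-step increment then exceeds $u\sqrt n$ in absolute value with probability at most $2e^{-u^2/2}$. Put

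$$q=8+\log(1/\delta),\qquad L=\log(2A)+q,\qquad w=\sqrt{2\log K}.$$

Let $n_0$ be the largest power of two that is at most $T/J$, so $T/n_0<2J$. Let $\mathcal D$ consist of the intervals $[b2^r,(b+1)2^r]\subseteq[0,T]$ with integers $b,r\ge0$ and $2^r\le n_0$. A *lineage* is the sequence of positions of an active state and its ancestors.

Lemma 1 provides variables $W_I$, $I\in\mathcal D$, with $\|W_I\|_q\le C\sqrt{|I|L}$. For an integer interval $P\subseteq[0,T]$ of positive length, set

$$Y(P)=\max_{I\in\mathcal D,\ I\subseteq P}\frac{W_I}{|I|^{1/4}},\qquad Q=\sum_{I\in\mathcal D}\frac{W_I^q}{|I|^{q/4}}.$$

**Decomposing a lineage.** Take any lineage $X_0,\dots,X_m$ and put $k_1=0$. Let $l_i$ be the last time at most $m$ with the same level as $X_{k_i}$. If $l_i<m$, put $k_{i+1}=l_i+1$. The levels at the times $k_i$ are distinct. This gives at most $J+1$ intervals $[k_i,l_i]$, joined by at most $J$ single steps.

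Discard intervals of length zero and cut the others at the multiples of $n_0$. Including the single steps, we obtain at most $5J$ pieces. They have disjoint interiors and lengths at most $n_0$.

Let $\pi_i$ be the nearest-point projection onto the closed interval between $X_{k_i}$ and $X_{l_i}$. This interval has no threshold in its interior. For a piece $P=[k,l]$ of $[k_i,l_i]$, either $\pi_i(X_k)=\pi_i(X_l)$ or both projections lie between $X_k$ and $X_l$. Lemma 2 therefore gives

$$|\pi_i(X_l)-\pi_i(X_k)|\le3w+16n_0^{1/4}Y(P).$$

The projected increments over these pieces add up to $X_{l_i}-X_{k_i}$. Each joining step obeys the same bound by Lemma 1(ii).

**Summing the pieces.** Distinct pieces contain no common member of $\mathcal D$, so $\sum_PY(P)^q\le Q$. Hölder's inequality yields

$$|X_m|\le15Jw+16n_0^{1/4}(5J)^{1-1/q}Q^{1/q}.\tag{2}$$

The right side does not depend on the lineage. There are at most $T/n$ dyadic intervals of length $n$, and $q/4-1\ge1$. Hence

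$$\mathbb EQ\le(C\sqrt L)^q\sum_{n=1,2,4,\dots,n_0}Tn^{q/4-1}\le4J\big(C\sqrt L\,n_0^{1/4}\big)^q.$$

So the right side of (2) has $L^q$ norm at most $15Jw+CJ\sqrt{n_0L}$. By Markov's inequality, it exceeds $e$ times this bound with probability at most $e^{-q}\le\delta$. Divide by $\sqrt T$, and use $n_0/T\le1/J$ and $L\le C\log(2A/\delta)$. ∎

### B.2 Proof of Theorem 2

Let $n_*$ be a sufficiently large absolute constant. We give constructions with

1. $z=1/2$, always;
2. $z\ge c\sqrt{J\log A}$, if $A\ge n_*$;
3. $z\ge cJ\sqrt{(\log K)/T}$, if $K\ge n_*$;
4. $z\ge c\sqrt J$, if $J\ge n_*$.

Since $J/\sqrt T\le\sqrt J$, the best applicable construction has $z\ge c\Lambda$. Construction 1 is unguided sampling, because $\bar\Phi(1/2)>1/4$.

In the other cases it suffices to reach the top level with probability $1/2$. From then on we follow one unguided path, which ends at or above $z$ with probability at least $1/2$.

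**Constructions 2 and 3.** We run $J$ blocks. Each block makes $n$ independent continuations of one position, with $\mathcal N(0,v)$ displacements, and keeps one of highest level.

- In construction 3, a block is one step, with $n=K$ and $v=1/T$.
- In construction 2, the kept state is copied to all slots, and each slot follows its first child for $\lfloor T/J\rfloor$ steps. Here $n=A$ and $v\ge1/(2J)$.

Take $h=\frac13\sqrt{v\log n}$ and $a_j=jh$. Then $z=Jh$ has the required size.

Let $\eta_b$ be the floor of the largest displacement in block $b$ divided by $h$. These variables are i.i.d., and their law depends only on $n$. The maximum of $n$ standard Gaussians divided by $\sqrt{2\log n}$ tends to one in probability. Since $4<3\sqrt2<5$, we get $\eta_b\to4$ in probability.

Comparison with the first continuation gives $e^{1-\eta_b}\le\exp(2-3Z/\sqrt{\log n})$ for a standard Gaussian $Z$. This is bounded in $L^2$, so $\mathbb Ee^{1-\eta_b}\to e^{-3}$. For $n\ge n_*$ the expectation is at most $1/3$. With $s_b=\eta_1+\dots+\eta_b$, Markov's inequality gives

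$$\mathbb P(s_b<b\text{ for some }b\ge1)\le\sum_{b\ge1}3^{-b}=\tfrac12.$$

On the complementary event, the state kept after block $b$ has position at least $h\min(J,s_b)$, unless the top level was reached earlier. Indeed, by induction some continuation has position at least $hs_b\ge h$, and the kept one has at least its level. The top level is therefore reached by block $J$.

**Construction 4.** Use one slot and two children, and keep the second child only if its level is strictly higher. Put $\sigma=T^{-1/2}$, $h=J^{-1/2}\ge\sigma$ and $\kappa=1/17$. First suppose that every point of $h\mathbb Z$ is a threshold, with levels $\lfloor x/h\rfloor$.

Let $\psi$ be $h$-periodic with $\psi(x)=x(h-x)/h$ on $[0,h]$, and let $U(x)=x-\kappa\psi(x)$. Then $U(x)\le x$ and $1-\kappa\le U'\le1+\kappa$. The second derivative of $U$ is the constant $2\kappa/h$ plus a point mass $-2\kappa$ at each threshold.

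Let $\xi,\xi'\sim\mathcal N(0,\sigma^2)$ be the two increments, and put $m(d)=\mathbb E(\xi-d)_+$. Since $\mathbb E(x+\xi-a)_+-(x-a)_+=m(|x-a|)$,

$$\mathbb EU(x+\xi)-U(x)=\frac{\kappa\sigma^2}{h}-2\kappa\sum_{j\in\mathbb Z}m(|x-jh|).$$

Let $d$ be the distance from $x$ to the nearest threshold. Comparing Gaussian densities gives $m(d+ih)\le e^{-i^2/2}m(d)$ for $i\ge0$. The sum is therefore at most $2m(d)\sum_{i\ge0}e^{-i^2/2}\le4m(d)$.

Switching to the second child never lowers $U$. If the nearest threshold is $x+d$, a switch occurs on $\{\xi<0,\ \xi'>d\}$. If it is $x-d$, a switch occurs on $\{\xi<-d,\ \xi'>0\}$. In either case switching adds at least $(1-\kappa)m(d)/2=8\kappa m(d)$ in expectation.

Thus $U(X_k)$ has drift at least $\kappa\sigma^2/h$ per step. Its increments have conditional second moment at most $2(1+\kappa)^2\sigma^2\le3\sigma^2$. Kolmogorov's inequality for its martingale part shows that, with probability at least $2/3$,

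$$\min_kX_k\ge-3\quad\text{and}\quad X_T\ge\sqrt J/17-3.\tag{3}$$

Now retain only the thresholds $jh$ with $|j|\le\lfloor J/34\rfloor$. For $J\ge n_*$ there are at most $J$ of them, and the largest satisfies $3<z\le\sqrt J/17-3$ and $z\ge c\sqrt J$.

The truncated and untruncated searches make the same choice unless both children are at least $z$ or both are below $-z$. In the first case the top level is reached. The second case is excluded by (3). If the searches never differ, (3) gives $X_T\ge z$. ∎

### B.3 Proof of Theorem 3

**The Brownian event.** For a Brownian motion $B$, let $\mathcal E(h)$ be the event that there are times

$$0=u_1\le v_1\le u_2\le\dots\le u_J\le v_J\le1\quad\text{with}\quad B(v_j)-B(u_j)\ge h_j\ \text{ for all }j.$$

Choose each $v_j$ as early as possible. Then $v_1$ is the hitting time of $h_1$. For $j\ge2$, $v_j$ is the first time $B$ rises $h_j$ above its minimum since $v_{j-1}$.

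Lévy's theorem states that $B$ minus its running minimum has the law of $|B|$. With the strong Markov property, this gives $\mathbb P(\mathcal E(h))=R(h)$. The function $R$ is continuous, because $\theta_j$ scales as $h_j^2$ and $\theta_1$ has a density.

**Proof of (a).** Put $\varepsilon=\sqrt{2\log(2KT^2)/T}$, which tends to zero. Take $T$ large enough that $4\varepsilon<\min_jh_j$. Let $\mathcal G$ be the event that all $KT$ candidate increments are at most $\varepsilon$ in absolute value. Then $\mathbb P(\mathcal G)\ge1-1/T$.

At each step, consider the child that the rule would choose if every child reported its parent's level. Its index is determined by the past and the seed. The increments of these children therefore form a Gaussian random walk $S$, which we realize as $S_k=B(k/T)$. On $\mathcal G$, the selected path $X$ has the same next increment as $S$ whenever it is more than $\varepsilon$ from every threshold.

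Suppose $\mathcal G$ holds and $X_T\ge z$. Let $l_j$ be the first time that $X\ge a_j-\varepsilon$. Then $S_{l_1}=X_{l_1}\ge h_1-\varepsilon$.

For $j\ge2$, let $k_j-1$ be the last time before $l_j$ that $X\le a_{j-1}+\varepsilon$. Since $X_{l_{j-1}}<a_{j-1}$, we have $l_{j-1}<k_j\le l_j$. Also $X_{k_j}\le a_{j-1}+2\varepsilon$, and at times in $[k_j,l_j)$ the path is more than $\varepsilon$ from every threshold. Hence $S_{l_j}-S_{k_j}\ge h_j-3\varepsilon$. It follows that

$$\mathbb P(X_T\ge z)\le R(h_1-3\varepsilon,\dots,h_J-3\varepsilon)+1/T=R(h)+o(1).$$

To bound $R(h)$, run a Brownian motion until it hits $h_1$, then until it has moved by $\pm h_2$, then by $\pm h_3$, and so on. The durations have the law of $(\theta_j)$. By symmetry, the $J-1$ signs are fair and independent of each other and of the durations. If all signs are positive, the motion ends at $z$. The reflection principle gives

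$$2^{-(J-1)}R(h)\le\mathbb P\big(\max_{[0,1]}B\ge z\big)=2p,$$

with equality for $J=1$.

**Proof of (b).** Here $S$ is the walk formed by the increments of first children. Another child is chosen only if it lies higher, so $X_l-X_k\ge S_l-S_k$ for all $k\le l$. With probability at least $1-T2^{-K}\ge1-1/T$, every step has a child with a positive increment. The level then never decreases.

Fix $\eta>0$. With probability tending to one, $B$ oscillates by at most $\eta/2$ on every interval of length $1/T$. On $\mathcal E(h_1+\eta,\dots,h_J+\eta)$, rounding the times down then gives steps $0=k_1\le l_1\le\dots\le l_J$ with $S_{l_j}-S_{k_j}\ge h_j$.

By induction $X_{k_j}\ge a_{j-1}$ and $X_{l_j}\ge a_j$, so $X_T\ge z$. Let $T\to\infty$ and then $\eta\to0$, and combine with (a).

**Proof of (c).** Run the search with every level reported as zero. Its path $\widetilde X$ is unguided. By Assumption 1, all its candidate increments are at most $\varepsilon$ with probability at least $1-1/T$. If in addition $\widetilde X$ stays below $z-\varepsilon$, no report is false, so the true search is identical and fails. Therefore

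$$\mathbb P(X_{\rm out}\ge z)\le\mathbb P\big(\max_k\widetilde X_k\ge z-\varepsilon\big)+1/T.$$

At the first time that $\widetilde X_k\ge z-\varepsilon$, the conditional law of $\widetilde X_T$ is log-concave with mean $\widetilde X_k$. Grünbaum's inequality states that a real log-concave variable is at least its mean with probability at least $1/e$ (see Lovász and Vempala, 2007). The probability on the right is thus at most $e\,\mathbb P(\widetilde X_T\ge z-\varepsilon)=ep+o(1)$. ∎

### B.4 Proof of Theorem 4

Put $\sigma=T^{-1/2}$. The value $\widetilde V$ counts how many of the points $z(1-\langle\boldsymbol g,\boldsymbol\zeta_i\rangle)$ lie at or below the child's position. These points are i.i.d. $\mathcal N(z,z^2)$.

Let $\xi_k,\xi_k'$ be the two increments. The selected increment is $\xi_k+G_k$, where $G_k=\xi_k'-\xi_k$ if one of the points lies in $(X_k+\xi_k,X_k+\xi_k']$, and $G_k=0$ otherwise. In particular $G_k\ge0$.

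Suppose $X_k\in[-z,3z]$. The event $\{\xi_k\le0,\ \xi_k'\ge\sigma\}$ has constant probability. Independently, each point lies in $(X_k,X_k+\sigma]\subseteq[-z,4z]$ with probability at least $c\sigma/z$. For large $C_0$, the conditions on $T$ and $N$ give

$$\mathbb P(G_k\ge\sigma\mid\text{past})\ge c\min(1,N\sigma/z)\ge c\sqrt{C_0}\,z\sigma\ge8z\sigma.$$

Hence the number of steps with $G_k\ge\sigma$ or $X_k\notin[-z,3z]$ stochastically dominates a binomial variable of mean $8z\sqrt T$. By Chernoff's bound, it is at least $2z\sqrt T$ except with probability $e^{-z\sqrt T}\le e^{-z^2}$. The partial sums of the $\xi_k$ stay in $[-z,z]$ except with probability $2e^{-z^2/2}$.

Assume both events hold. If $\sum_kG_k<2z$, then $X$ stays in $[-z,3z]$. At least $2z\sqrt T$ steps then have $G_k\ge\sigma$, which is a contradiction. So $\sum_kG_k\ge2z$ and $X_T\ge z$. ∎

### B.5 Auxiliary Lemmas

Lemmas 1 and 2 use the units and notation of App. B.1. We use the following standard consequence of integrating a tail bound. If $Z\ge0$, $M\ge1$ and $\mathbb P(Z>su)\le2Me^{-u^2/2}$ for all $u\ge0$, then

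$$\|Z\|_q\le Cs\sqrt{\log(2M)+q}.\tag{4}$$

**Lemma 1.** *For each $I=[k,k+n]\in\mathcal D$ there is a variable $W_I\ge0$ with $\|W_I\|_q\le C\sqrt{nL}$ such that every lineage reaching step $k+n$ satisfies:*

*(i) If $X_k$ is more than $w+W_I$ from every threshold, then $|X_{k+n}-X_k|\le W_I$.*

*(ii) If $n=1$, then $|X_{k+1}-X_k|\le w+W_I$.*

*Proof.* Generate each child from its parent's state and an independent uniform variable, indexed by the step, the slot and the child number.

For a slot $v$ at step $k$, define its *masked run* as follows. It has the same history, seed and uniform variables as the true search. During steps $k+1,\dots,k+n$, however, every candidate descended from $v$ reports the level of $v$.

Over all $A$ masked runs, define two quantities:

- $F$ is the largest distance between the position of $v$ and that of an active descendant of $v$, up to step $k+n$.
- $H$ is the largest absolute one-step increment of a candidate descended from $v$, up to step $k+n$.

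Put $W_I=F+(H-w)_+$.

Every masked candidate lies within $F+H\le w+W_I$ of its ancestor $v$. Under the hypothesis of (i), no report in the masked run of the lineage's slot is false. By induction over steps, this run equals the true search through step $k+n$, which proves (i). The candidates at step $k+1$ are the same in all runs, which proves (ii).

To bound the moments, fix $v$ and condition on the history and the seed. The law of its masked run is unchanged if the descendants of $v$ read their uniform variables from a separate independent array. This is because whether a slot descends from $v$ is decided before that slot's variables are read.

In this version no report depends on the separate array. The whole genealogy is therefore independent of it. Given the genealogy, each line of descent from $v$ has the law of the unguided sampler.

For $2^r\le n$, consider an active descendant at a step $k+b2^r$, with $1\le b\le n/2^r$, and its ancestor $2^r$ steps earlier. Let $F_r$ be the largest distance between such a pair over all masked runs. There are at most $A^2n/2^r$ pairs. Writing the depth of a descendant in binary shows that $F\le\sum_rF_r$. Assumption 1, a union bound and (4) give

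$$\|F\|_q\le C\sum_{2^r\le n}2^{r/2}\sqrt{\log(2A^2n/2^r)+q}\le C\sqrt{nL}.$$

Finally, $H$ is a maximum over at most $A^2Kn$ increments, so

$$\mathbb P(H>w+u)\le2A^2Kn\,e^{-(w+u)^2/2}\le2A^2n\,e^{-u^2/2}.$$

By (4), $\|(H-w)_+\|_q\le C\sqrt{nL}$. ∎

**Lemma 2.** *Let $P=[k,l]$ have integer endpoints and $0<l-k\le n_0$. Suppose that $[a,b]$ lies between the positions $X_k$ and $X_l$ of a lineage, and that $(a,b)$ contains no threshold. Then*

$$b-a\le3w+16n_0^{1/4}Y(P).$$

*Proof.* By symmetry assume $X_k\le a<b\le X_l$. Put $\rho=w+n_0^{1/4}Y(P)$, so that $\rho\ge w+W_I$ for every $I\in\mathcal D$ inside $P$. The claim is clear if $b-a\le2\rho$.

Otherwise, let $l'$ be the first time in $P$ with $X\ge b-\rho$. Let $k'$ be the last time in $[k,l')$ with $X\le a+\rho$. At all times strictly between $k'$ and $l'$, the lineage is more than $\rho$ from every threshold.

Split $[k'+1,l']$ into dyadic intervals, with at most two of each length. Lemma 1(i) applies to each, so

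$$X_{l'}-X_{k'+1}\le2Y(P)\sum_{2^r\le n_0}2^{r/4}\le13n_0^{1/4}Y(P).$$

Lemma 1(ii) gives $X_{k'+1}-X_{k'}\le\rho$. Since $b-a-2\rho\le X_{l'}-X_{k'}$, the claim follows. ∎

**Lemma 3.** *The Gaussian and log-concave models satisfy Assumption 1.*

*Proof.* The Gaussian case is immediate. For the log-concave case, put $\gamma=\bar\alpha_t/(1-\bar\alpha_t)$. Up to deterministic scaling, the exact reverse process is $\gamma\boldsymbol x_1+\boldsymbol B_\gamma$ for an independent Brownian motion $\boldsymbol B$. Its posterior mean satisfies $d\boldsymbol m_\gamma=\Sigma_\gamma\,d\boldsymbol W_\gamma$, where $\Sigma_\gamma$ is the posterior covariance and $\boldsymbol W$ is a Brownian motion (Eldan, 2013; Montanari, 2023).

Every posterior is $(1+\gamma)$-strongly log-concave. The inequality of Brascamp and Lieb (1976) then gives $\Sigma_\gamma\preceq\boldsymbol I/(1+\gamma)$. From any starting state, $\langle\boldsymbol g,\boldsymbol m_\gamma\rangle$ is thus a continuous martingale whose quadratic variation between times $t$ and $t'$ is at most

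$$\int_{\gamma(t)}^{\gamma(t')}\frac{d\gamma}{(1+\gamma)^2}=\bar\alpha_{t'}-\bar\alpha_t.$$

A continuous martingale with quadratic variation at most $v$ moves by more than $u\sqrt v$ with probability at most $2e^{-u^2/2}$. Finally, $X_0=0$ because $\bar\alpha_0=0$. ∎
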